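# How Many Trees Satisfy a Formula of Modal Logic with Counting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a formula of $K^\#$, the modal logic with counting, and count its models among the labelled complete trees of branching factor $n$. Along each residue class of $n$ modulo a computable number, this count is eventually zero or has a full asymptotic expansion, with leading term $n^{A(n)}e^{Q(n^{1/\kappa})}$ for polynomials $A,Q$ and an integer $\kappa$. Hence the proportion of $\varphi$-trees among $\psi$-trees converges along residue classes whenever it is defined, however rare $\psi$ is. A doubly exponential modulus suffices and is sometimes necessary. On uniformly random directed graphs, this conditional convergence law fails.

## 1 Introduction

The logic $K^\#$ extends modal logic with linear inequalities between numbers of successors. It captures graph neural networks (GNNs) with sum aggregation, integer weights and truncated ReLU [4, 18]. Ghosh and Schwarzentruber [10] proposed to verify such networks by counting the models of a formula. They showed that, on complete trees of branching factor $n$, the proportion of models may oscillate with the parity of $n$.

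We ask: *which growth rates can the number of models have?* Very short formulas already live on different scales. By Stirling's formula, the proportions of trees satisfying
$$\#p=\#q,\qquad \Box(\#p\neq\#q),\qquad \Box(\#p=\#q)$$
are asymptotic, respectively, to
$$(\pi n)^{-1/2},\qquad e^{-1/(2\pi)}e^{-\sqrt{n/\pi}},\qquad e^{-1/8}(\pi n)^{-n/2}.$$
Each further modality can make such scales compete under arbitrary linear constraints.

The question matters for verification under a precondition $\psi$. The relevant quantity is then the proportion of $\varphi$-models among the $\psi$-models. When $\psi$ is rare, this is a ratio of two vanishing proportions, about which their limits say nothing.

We answer the question for every formula, on the trees of [10].

- *Counting models.* Along residue classes, the number of models is eventually zero or equals $n^{A(n)}e^{Q(n^{1/\kappa})}$ times an asymptotic series in $n^{-1/\kappa}$ (Theorem 6).
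- *Convergence.* On trees, conditional proportions converge along residue classes whenever they are defined (Theorem 12). On graphs, they may diverge along every arithmetic progression (Theorem 18).
- *Sharpness.* For plain proportions on trees at modal depth $d$, the rate of convergence along residue classes is $O(n^{-1/2^d})$, and the exponent is optimal (Theorem 13). Every period occurs, and the modulus can be doubly exponential (Propositions 15 and 16).

**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 turns the count into sums over simplices, and Section 5 estimates these sums. Section 6 gives the consequences and counterexamples. Section 7 lists open problems. One analytic lemma is proved in the appendix.

## 2 Related Work

The closest work is [10]. Besides the parity example, its authors study a modified proportion in which the branching factor goes to infinity one level at a time. They conjecture that its limit is an adherence point of the true proportions, and they list conditional proportions among their open problems. We treat the true proportions, and Example 14 refutes that conjecture.

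First-order logic has a 0-1 law [8, 11], but its conditional probabilities need not converge [13, 17]. In [12], Grove, Halpern and Koller compute limiting conditional probabilities by maximum entropy, for unary predicates and approximate comparisons of proportions. Our comparisons are exact and nested along the tree. Convergence along residue classes is known for first-order logic with a parity quantifier on random graphs [14].

In [16], Koponen and Tousinejad prove a convergence law on wide trees of bounded height. Their distributions are more general than ours, but their aggregation functions must satisfy a continuity condition. The laws in [1, 2, 15] likewise assume continuity or exclude critical thresholds, and stretched exponential probabilities at such thresholds already appear in [15]. We place no restriction on the formula.

At modal depth one, our counts are binomial multisums, whose asymptotics are discussed by Garrabrant and Pak [9]. At larger depth, the weights in these sums depend on $n$, each on its own scale. This is the main difficulty.

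The proof borrows three ideas. Lemma 5 is a Stanley decomposition [19]. Fact 10 adapts the maximum-entropy geometric variables of Barvinok and Hartigan [3]. The appendix uses Euler–Maclaurin summation over polyhedra, as in [5, 20], but allows a different scale in each coordinate.

## 3 Background and Preliminaries

### 3.1 Syntax and truth conditions

Formulas and expressions of $K^\#$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\xi\ge0,\qquad \xi::=c\mid 1_\varphi\mid\#\varphi\mid\xi+\xi\mid c\times\xi,$$
where $p$ is a proposition and $c$ is an integer written in binary. At a vertex of a Kripke model, $1_\varphi$ is the truth value of $\varphi$, and $\#\varphi$ is the number of successors satisfying $\varphi$. We use the usual abbreviations, including $\Diamond\varphi$ for $\#\varphi\ge1$ and $\Box\varphi$ for $\neg\Diamond\neg\varphi$. The modal depth $md(\varphi)$ is the nesting depth of $\#$.

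The set $\mathsf{Dsf}(\varphi)$ of *direct subformulas* consists of the $\psi$ such that $\#\psi$ occurs in $\varphi$ outside the scope of any other $\#$. A *type* for $\varphi$ is a map $V:\mathsf{Dsf}(\varphi)\to\{0,1\}$. As in [10], $descr(V)$ is the conjunction saying that each direct subformula has the value given by $V$.

For vectors we write $|x|=\sum_i x_i$, $x!=\prod_i x_i!$ and $\lambda^x=\prod_i\lambda_i^{x_i}$. Column $u$ of a matrix $G$ is $G_u$.

### 3.2 Asymptotic series

Sequences are indexed by the large $n$ in a fixed residue class. A sequence is *negligible* if it is $O(n^{-R})$ for every $R$.

**Definition 1.** For an integer $\kappa\ge1$, let $\mathsf S_\kappa$ be the set of sequences $f$ for which there are $j_0\in\mathbb Z$ and reals $c_j$ such that, for every $J$,
$$f(n)=\sum_{j_0\le j<J}c_jn^{-j/\kappa}+O(n^{-J/\kappa}).$$
Let $\mathsf S=\bigcup_\kappa\mathsf S_\kappa$, and let $\mathsf S^+$ consist of its positive, non-negligible members. Let $\mathsf E$ be the set of positive sequences $f$ such that
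$$\ln f(n)=A(n)\ln n+g(n)\qquad\text{with }A\in\mathbb Q[X]\text{ and }g\in\mathsf S.$$

We use the usual rules for asymptotic series.

- $\mathsf S_\kappa$ is a ring, in which the non-negligible members are invertible.
- A bounded $f\in\mathsf S_\kappa$ converges with error $O(n^{-1/\kappa})$. If $g$ is analytic at the limit, then $g(f)\in\mathsf S_\kappa$.
- If $f\in\mathsf S_\kappa\cap\mathsf S^+$, then $\sqrt f\in\mathsf S_{2\kappa}$, and $\ln f-\alpha\ln n\in\mathsf S$ for some rational $\alpha$.
- A sequence that is, for every $R$, within $O(n^{-R})$ of a member of $\mathsf S_\kappa$ belongs to $\mathsf S_\kappa$.

**Lemma 2.**

1. *$\mathsf E$ contains $\mathsf S^+$, $n!$, and $e^g$ for $g\in\mathsf S$. It is closed under products, quotients and powers $f^{N(n)}$ with $N\in\mathbb Q[X]$.*
2. *If $f\in\mathsf E$, then $f$ is negligible, or $1/f$ is negligible, or $f\in\mathsf S^+$.*
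3. *$\mathsf E$ is closed under sums.*

*Proof.* Item 1 follows from the rules above and Stirling's series.

For item 2, write $\ln f=H+A(0)\ln n+g_0$. Here $g_0\in\mathsf S$ is bounded, and $H$ is a finite linear combination of terms $n^j\ln n$ with $j\ge1$ and $n^s$ with $s>0$. If $H=0$, then $f\in\mathsf S^+$. Otherwise $H/\ln n$ tends to $+\infty$ or $-\infty$.

For item 3, let $f,g\in\mathsf E$. By item 2 and symmetry, we may assume that $g/f\in\mathsf S$. Then $1+g/f\in\mathsf S^+$, so $f+g\in\mathsf E$. ∎

## 4 Counting models

### 4.1 Trees and graphs

Fix a finite set $\mathcal P$ of propositions. The set $\mathcal T_{n,d}$ consists of all assignments of valuations to the vertices of the complete $n$-ary tree of depth $d$, pointed at the root. Isomorphic trees are counted separately, so
$$|\mathcal T_{n,d}|=2^{|\mathcal P|(1+n+\dots+n^d)}\in\mathsf E.$$
For $d=md(\varphi)$, let $\mathcal T^\varphi_{n,d}$ be the set of models of $\varphi$ in $\mathcal T_{n,d}$, and let $\mu^{\mathcal T}_n(\varphi)$ be their proportion. Enlarging $\mathcal P$ or $d$ does not change this proportion. When the denominator is non-zero, put
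$$\mu_n^{\mathcal T}(\varphi\mid\psi)=\frac{\mu^{\mathcal T}_n(\varphi\wedge\psi)}{\mu_n^{\mathcal T}(\psi)}.$$

We define $\mu_n(\varphi)$ and $\mu_n(\varphi\mid\psi)$ in the same way for Kripke models on $\{s_1,\dots,s_n\}$, pointed at $s_1$. In a uniformly random such model, each of the $n^2$ directed edges is present independently with probability $1/2$.

### 4.2 From a formula to sums over simplices

**Definition 3 (Modulus).** Let $\ell$ be the number of distinct inequalities among the subformulas of $\varphi$. Expand each one as a linear combination of $1$, indicators and terms $\#\psi$. Let $C$ be the least positive integer that bounds the sum of the absolute values of the coefficients in each. Put
$$M(\varphi)=\big((\ell+1)!\,C^\ell\big)!.$$

This number is computable and at most $2^{2^{O(|\varphi|^2)}}$. We fix $\varphi$ and write $M=M(\varphi)$. A formula is *admissible* if all its inequalities occur in $\varphi$.

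**Definition 4 (Cone).** A *cone* is a set $a+G\mathbb N^r$, where $r\ge0$, $a\in\mathbb N^k$, and $G\in\mathbb N^{k\times r}$ has linearly independent columns, each with coordinate sum $M$.

**Lemma 5.** *Let $\chi$ be admissible, let $\nu$ be a valuation, and let $V_1,\dots,V_k$ be types for $\chi$. Consider the vectors $x\in\mathbb N^k$ for which $\chi$ evaluates to true at a vertex with valuation $\nu$ and $x_i$ children of type $V_i$. They form a finite disjoint union of cones.*

*Proof.* **Polyhedra.** Guess a truth value for each inequality of $\chi$ that occurs outside the scope of $\#$. Together with $\nu$, the guess fixes the value of $\chi$ and of all indicators outside the scope of $\#$. Each of these inequalities then becomes linear in $x$. By induction on the nesting of indicators, the guess is correct exactly when each linear inequality has its guessed value.

Our set is therefore a disjoint union of sets $P\cap\mathbb Z^k$, with
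$$P=\{x\in\mathbb R_{\ge0}^k: Bx\ge c\}.$$
The integer matrix $B$ has at most $\ell$ rows, and its entries have absolute value at most $C$.

**Generators.** The recession cone of $P$ is generated by the vertices $v$ of $\{v\ge0:|v|=1,\ Bv\ge0\}$. The non-zero coordinates of a vertex solve a non-singular square system, formed from $|v|=1$ and at most $\ell$ rows of $B$. Its determinant has absolute value at most $(\ell+1)!\,C^\ell$, so $Mv$ is integral. Call these vectors $g_1,\dots,g_s$.

By the Minkowski–Weyl theorem, each $x\in P\cap\mathbb Z^k$ equals $y+\sum_j\alpha_jg_j$, with $\alpha_j\ge0$ and $y$ in a fixed bounded part of $P$. Subtracting $\sum_j\lfloor\alpha_j\rfloor g_j$ leaves one of finitely many integer points $a_l$ of $P$. Hence
$$P\cap\mathbb Z^k=\bigcup_l\Big(a_l+\sum_j\mathbb Ng_j\Big).$$

**Disjointness.** For each $x$ in this set, select the lexicographically least pair $(l,t)$ with $x=a_l+\sum_jt_jg_j$. For fixed $l$, the selected $t$ form a downward closed subset of $\mathbb N^s$. Indeed, if $t'\le t$ and $(l,t')$ can be replaced by a smaller pair, then adding $t-t'$ gives a smaller replacement for $(l,t)$.

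By Dickson's lemma, there is $H$ such that membership in this subset depends only on the numbers $\min(t_j,H)$. So the subset is a finite disjoint union of translates of coordinate orthants $\mathbb N^I$, with $I\subseteq\{1,\dots,s\}$. On each translate, the map $t\mapsto x$ is injective. Thus the $g_j$ with $j\in I$ are linearly independent, and the image is a cone. ∎

Let $md(\chi)\ge1$. Let $V_1,\dots,V_k$ be distinct types, including all those of positive probability, and put $\lambda_i=\mu_n^{\mathcal T}(descr(V_i))$. The subtrees below the root are independent, so
$$\mu_n^{\mathcal T}(\chi)=2^{-|\mathcal P|}\,n!\sum_{K}\ \sum_{x\in K,\ |x|=n}\frac{\lambda^x}{x!},\tag{1}$$
where $K$ runs through the cones given by Lemma 5, for each $\nu$ in turn.

Fix a residue class of $n$ modulo $M$. A cone with $r=0$ or $|a|\not\equiv n\pmod M$ contributes nothing for large $n$. For any other cone, the inner sum is
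$$Z=\sum_{t\in\mathbb N^r,\ |t|=N}\frac{\lambda^{a+Gt}}{(a+Gt)!},\qquad N=\frac{n-|a|}{M}.\tag{2}$$

## 5 Asymptotics of Counting Tree Models

This section proves the main theorem.

**Theorem 6.** *Let $\varphi$ be a $K^\#$-formula of modal depth $d$, and let $n$ range over a residue class modulo $M(\varphi)$. Either $\mathcal T^\varphi_{n,d}$ is empty for all large $n$, or $|\mathcal T^\varphi_{n,d}|\in\mathsf E$. In the second case, there are $A\in\mathbb Q[X]$, $Q\in\mathbb R[X]$, an integer $\kappa\ge1$ and reals $c_j$ such that, for every $J\ge1$,*
$$|\mathcal T^\varphi_{n,d}|=n^{A(n)}\,e^{Q(n^{1/\kappa})}\Big(1+\sum_{1\le j<J}c_jn^{-j/\kappa}+O(n^{-J/\kappa})\Big).$$

For $m\in\mathbb R_{\ge0}^k$, let $\mathrm{Po}(m,x)=e^{-|m|}m^x/x!$ be the product Poisson distribution, extended by zero outside $\mathbb N^k$. The next lemma is proved in the appendix.

**Lemma 7.** *Let $a\in\mathbb N^k$, and let $G\in\mathbb N^{k\times r}$ have linearly independent columns. Let $N$ be an increasing affine function of $n$, integral on the residue class. Let $m_1,\dots,m_k\in\mathsf S_\kappa$ be non-negative. Suppose that $m/n\to G\zeta$, where $\zeta\in\mathbb R^r_{\ge0}$ and $\zeta_1>0$. Then, with sums over $t\in\mathbb N^r$ such that $|t|=N$:*

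1. *$\sum_t\mathrm{Po}(m,a+Gt)\in\mathsf S_{2\kappa}$.*
2. *If $\eta_u$ and $1-\eta_u$ belong to $\mathsf S^+$ for all $u\le r$, and $\eta_1\to1$, then $\sum_t\mathrm{Po}(m,a+Gt)\,\eta^t\in\mathsf S$.*

The lemma gives no relative estimate for a negligible sum, and rare formulas produce such sums. We get around this by changing the measure until the sum is no longer negligible.

**Proposition 8.** *If $\lambda_1,\dots,\lambda_k\in\mathsf E$, then the sum $Z$ in (2) belongs to $\mathsf E$.*

*Proof.* By Lemma 2, there is a column $u^*$ such that all the ratios $w_u=\lambda^{G_u}/\lambda^{G_{u^*}}$ are bounded. Each $w_u$ is then negligible or in $\mathsf S^+$, and $w_{u^*}=1$. Since $\lambda^{a+NG_{u^*}}\in\mathsf E$, it suffices to treat
$$W=\sum_{|t|=N}\frac{w^t}{(a+Gt)!}.$$
We proceed through three facts.

**Fact 9.** *If $w_u$ is negligible, then deleting column $u$ multiplies $W$ by $1$ plus a negligible sequence.*

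*Proof.* On the indices with $t_u\ge1$, consider the injection $t\mapsto t'$ that moves one unit from coordinate $u$ to coordinate $u^*$. It replaces $x=a+Gt$ by $x'=x-G_u+G_{u^*}$, and
$$\frac{x'!}{x!}\le \frac{x'!}{(x-G_u)!}\le n^M.$$
So the term of $t$ is at most $w_un^M$ times the term of $t'$. The deleted terms sum to at most $w_un^MW$. ∎

We may now assume that every $w_u$ is in $\mathsf S^+$. A zero row $i$ of $G$ contributes only the constant factor $1/a_i!$, so we delete such rows too.

**Fact 10.** *There are $\rho,\tau_1,\dots,\tau_r\in\mathsf S^+$ with $|\tau|=N$ such that, for $m=a+G\tau$ and every $u$,*
$$\eta_u:=\frac{w_u}{\rho\,m^{G_u}}=\big(1+O(n^{-2})\big)\frac{\tau_u}{1+\tau_u}.$$

*Proof.* Truncate the series of $w_u$ to a finite sum $\tilde w_u$ with $w_u/\tilde w_u=1+O(n^{-2})$. Regard $n$ as a large real number. On the real simplex $\{t\ge0:|t|=N\}$, maximise
$$\sum_u\big(t_u\ln\tilde w_u+h(t_u)\big)-\sum_i(x_i\ln x_i-x_i),$$
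where $x=a+Gt$ and $h(s)=(s+1)\ln(s+1)-s\ln s$.

This function is continuous and strictly concave, so it has a unique maximiser $\tau$. We claim that all $\tau_u$ are positive. Along the segment from a point with a zero coordinate to the barycentre, some $h(t_u)$ has initial slope $+\infty$. All other summands, taken with their signs, are concave and finite, so their initial slopes exceed $-\infty$. Such a point is therefore not a maximiser.

By the Lagrange conditions, $(\tau,m,\rho)$ is the unique solution of
$$\tau>0,\qquad|\tau|=N,\qquad m=a+G\tau,\qquad \tilde w_u\,(1+1/\tau_u)=\rho\,m^{G_u}\quad\text{for all }u.$$
This system is semialgebraic in $(n,\tau,m,\rho)$. By the Tarski–Seidenberg theorem, $\rho$ and the $\tau_u$ are positive semialgebraic functions of $n$. A semialgebraic function of one variable has a convergent Puiseux expansion at $+\infty$ [6]. Hence they belong to $\mathsf S^+$. ∎

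All $m_i$ and $\eta_u$ are now in $\mathsf S^+$. Since $\tau_u=O(n)$, we have
$$1-\eta_u=\frac{1+O(1/n)}{1+\tau_u},\tag{3}$$
so $1-\eta_u\in\mathsf S^+$ as well. Substituting $w_u=\rho\,m^{G_u}\eta_u$ gives the exact identity
$$W=\rho^N\,m^{-a}\,e^{|m|}\;T,\qquad T=\sum_{|t|=N}\mathrm{Po}(m,a+Gt)\,\eta^t.\tag{4}$$

**Fact 11.** *$T\in\mathsf S^+$.*

*Proof.* The limit $\zeta=\lim\tau/n$ exists and is non-zero. Reorder the columns so that $\zeta_1>0$. Then $m/n\to G\zeta$ and $\eta_1\to1$, so Lemma 7 gives $T\in\mathsf S$.

It remains to find one term that is at least $n^{-O(1)}$. Round $\tau$ to $t\in\mathbb N^r$, with $|t|=N$ and each $t_u$ within $1$ of $\tau_u$. Then $x=a+Gt$ is within $O(1)$ of $m$. We bound each factor of the corresponding term.

- If $m_i\to\infty$, its Poisson factor is of order $m_i^{-1/2}$, by Stirling's formula.
- If $\tau_u\to\infty$, then $\eta_u^{t_u}\to1/e$, by (3).
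- If $m_i$ or $\tau_u$ is bounded, so is the exponent $x_i$ or $t_u$. The factor is then at least $n^{-O(1)}$, because $m_i,\eta_u\in\mathsf S^+$. ∎

By Lemma 2, every factor in (4) belongs to $\mathsf E$. This proves Proposition 8. ∎

*Proof of Theorem 6.* We show that, for every admissible $\chi$, the sequence $\mu^{\mathcal T}_n(\chi)$ is eventually zero or in $\mathsf E$. The proof is by induction on the modal depth. At depth zero, the sequence is constant.

At positive depth, each $descr(V)$ is admissible and has smaller depth. Discard the types whose probability is eventually zero. The remaining $\lambda_i$ are in $\mathsf E$. By Proposition 8, each inner sum in (1) is eventually zero or in $\mathsf E$, and Lemma 2 completes the induction.

Multiplying by $|\mathcal T_{n,d}|$ gives the first assertion. For the displayed form, write the logarithm of the count as $A(n)\ln n+g(n)$, with $g\in\mathsf S_\kappa$. Let $Q(n^{1/\kappa})$ collect the terms of $g$ with non-negative exponent, and exponentiate the rest. ∎

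## 6 Consequences at infinity

### 6.1 Convergence along residue classes

**Theorem 12.** *Let $\varphi,\psi$ be $K^\#$-formulas, and let $n$ range over a residue class modulo $M(\varphi\wedge\psi)$. Either $\mu_n^{\mathcal T}(\psi)=0$ for all large $n$, or $\mu_n^{\mathcal T}(\varphi\mid\psi)$ is defined for all large $n$ and belongs to $\mathsf S$. In the second case it converges, with error $O(n^{-\varepsilon})$ for some $\varepsilon>0$.*

*Proof.* Both $\varphi\wedge\psi$ and $\psi$ are admissible for $\varphi\wedge\psi$, so the preceding proof applies to both. If the denominator is not eventually zero, the ratio is eventually zero or in $\mathsf E$. It is at most $1$, so by Lemma 2 it is negligible or in $\mathsf S^+$. ∎

Without conditioning, the modal depth controls the exponents.

**Theorem 13.** *If $md(\varphi)=d$, then $\mu^{\mathcal T}_n(\varphi)\in\mathsf S_{2^d}$ on each residue class modulo $M(\varphi)$. In particular, it converges there with error $O(n^{-1/2^d})$. For each $d\ge1$, some formula of depth $d$ has proportion $\Theta(n^{-1/2^d})$.*

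*Proof.* **Upper bound.** We again use induction over admissible formulas, and depth zero is immediate. At depth $d\ge1$, we have $\lambda_i\in\mathsf S_{2^{d-1}}$ in (1). Put $m=n\lambda$. For $|x|=n$,
$$n!\,\frac{\lambda^x}{x!}=n!\,e^nn^{-n}\;\mathrm{Po}(m,x),\qquad\text{and}\qquad n!\,e^nn^{-n}\in\mathsf S_2.$$

Consider a contributing cone $a+G\mathbb N^r$. If $\lim\lambda\notin G\mathbb R^r_{\ge0}$, all its points are at distance $\Omega(n)$ from $m$. Its contribution is then negligible, by the Chernoff bound. Otherwise $\lim\lambda=G\zeta$ with $\zeta\ge0$ and $\zeta\neq0$. After reordering the columns, Lemma 7 puts its contribution in $\mathsf S_{2^d}$.

**Lower bound.** By the local limit theorem, two independent copies of a binomial variable of variance $v\to\infty$ are equal with probability $\Theta(v^{-1/2})$. So $\varphi_1:=(\#p=\#q)$ works for $d=1$.

Given $\varphi_d$, let $\chi$ and $\chi'$ each be a conjunction of $2^d-1$ copies of $\varphi_d$, with disjoint propositions in all copies. Both have probability $\Theta(n^{-1+1/2^d})$. Thus $\#\chi$ and $\#\chi'$ are independent copies of a binomial variable of variance $\Theta(n^{1/2^d})$. Take $\varphi_{d+1}:=(\#\chi=\#\chi')$. ∎

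**Example 14.** The level-by-level limit of [10] replaces the probability of each direct subformula by its limit, and so loses these small terms. For $\varphi=\Diamond(\#p=\#q)$, the direct subformula has limit $0$, so the level-by-level limit of $\varphi$ is $0$. However,
$$\mu^{\mathcal T}_n(\varphi)=1-\big(1-\Theta(n^{-1/2})\big)^n\longrightarrow1.$$
The level-by-level limit therefore need not be an adherence point of $\mu_n^{\mathcal T}(\varphi)$.

### 6.2 Periods and rates that are reached

Say that $\varphi$ *detects* a set $X\subseteq\mathbb N$ if $\mu_n^{\mathcal T}(\varphi)-1_X(n)\to0$.

**Proposition 15.** *A set is detected by some $K^\#$-formula if and only if it is ultimately periodic. Modal depth $3$ suffices.*

*Proof.* Necessity follows from Theorem 13. For sufficiency, we detect the class of $r$ modulo $b$, where $b\ge2$ and $0\le r<b$. Disjunctions then give the general case. Put
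$$\theta:=\bigwedge_{j=2}^b(\#p_1>\#p_j),\qquad\chi:=(\#\top=b\times\#\theta+r).$$
A tie among $\#p_1,\dots,\#p_b$ has probability $O(n^{-1/2})$. By symmetry, $\theta$ has probability $1/b+O(n^{-1/2})$.

If $n\equiv r\pmod b$, the integer $(n-r)/b$ is within $O(\sqrt n)$ of the mean of $\#\theta$. So $\chi$ has probability $\Theta(n^{-1/2})$, and $\mu_n^{\mathcal T}(\Diamond\chi)\to1$. If $n\not\equiv r\pmod b$, then $\mu_n^{\mathcal T}(\Diamond\chi)=0$. ∎

**Proposition 16.** *There are formulas of size polynomial in $k$ for which any modulus valid in Theorem 6, respectively Theorem 12, is a multiple of $L_k=\mathrm{lcm}(1,\dots,2^k)=2^{\Omega(2^k)}$.*

*Proof.* For $k\ge1$, let
$$\psi_k:=\bigwedge_{i=0}^{k-1}\Box^i\big(\Diamond\Box^{k-i}q_i\wedge\Diamond\Box^{k-i}\neg q_i\big)\ \wedge\ \Box^k\Big(\#\top=\#p+\sum_{i=0}^{k-1}2^i\times\#(p\wedge q_i)\Big).$$
The first part ensures that, for each valuation of $q_0,\dots,q_{k-1}$, some vertex at depth $k$ has only children with that valuation. At this vertex, the equation reads $n=j\cdot\#p$, where $j-1$ is the number encoded by the valuation. So a model can exist only if $L_k$ divides $n$.

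Conversely, suppose that $L_k$ divides $n$. Make $q_i$ true at a leaf exactly when its ancestor at depth $i+1$ is a first child. At each vertex of depth $k$, make $p$ true at $n/j$ children, with $j$ as above. This gives a model, and proves the claim for Theorem 6.

For Theorem 12, let $\chi_k$ say that all these propositions are false at all depths up to $k+1$. Exactly one tree satisfies it. Hence $\mu_n^{\mathcal T}(\psi_k\mid\psi_k\vee\chi_k)$ is at least $1/2$ when $L_k$ divides $n$, and is $0$ otherwise. ∎

**Example 17.** The polynomial $A$ of Theorem 6 can have any degree. The formula $\Box^j(\#p=\#q)$ has proportion $\big(\binom{2n}n4^{-n}\big)^{n^j}$, so $A(n)=-n^j/2$.

In contrast with Theorem 13, the integer $\kappa$ of Theorem 6 is unbounded already at depth $2$. Fix $s\ge2$ and put
$$\chi:=\neg p\wedge(\#q_1=\#q_2)\wedge(\#q_3=\#q_4),\qquad\psi:=\big(\#\chi=(s-1)\times\#p\big).$$
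A child satisfies $p$ with probability $\lambda_1=1/2$, satisfies $\chi$ with probability $\lambda_2=\Theta(1/n)$, and satisfies neither with probability $\lambda_0\to1/2$. Uniformly for $1\le j\le n/s$,
$$\frac{\mu_n^{\mathcal T}(\psi\wedge\#p=j)}{\mu_n^{\mathcal T}(\psi\wedge\#p=0)}=\frac{n!}{(n-sj)!\,j!\,((s-1)j)!}\cdot\frac{\lambda_1^j\lambda_2^{(s-1)j}}{\lambda_0^{sj}}=\Big(\frac{\Theta(n)}{j^s}\Big)^j.$$
Summing over $j$ gives $\mu_n^{\mathcal T}(\#p=0\mid\psi)=e^{-\Theta(n^{1/s})}$.

### 6.3 Counterexample on graphs

In the proof of Proposition 8, the dominant numbers $m_i$ of children behave like powers of $n$. On graphs, many vertices can share successors. A condition can then force a set of logarithmic size, and the rounding of that size is visible to a formula.

**Theorem 18.** *There are $K^\#$-formulas $\varphi,\psi$ of modal depth $3$ such that, along every infinite arithmetic progression, $\liminf\mu_n(\varphi\mid\psi)=0$ and $\limsup\mu_n(\varphi\mid\psi)=1$.*

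*Proof.* Use two propositions to define four exclusive roles $root$, $cand$, $test$ and $probe$. Use four more to define sixteen colours $col_1,\dots,col_{16}$. Put
$$\theta:=cand\wedge\bigwedge_{i=1}^8(\#col_{2i-1}=\#col_{2i}),$$
$$\psi:=root\wedge\Box(test\to\Diamond\theta),\qquad\varphi:=\big(\#(probe\wedge\neg\Diamond\theta)\ge6\times\#\theta\big).$$

**Exact distribution.** Fix a labelling in which $s_1$ has role $root$. Let $n_c,n_t,n_p$ count the vertices with the other three roles, and let $n_i$ count those of colour $i$. Each candidate satisfies $\theta$ independently, with probability
$$\alpha=\prod_{i=1}^8\binom{n_{2i-1}+n_{2i}}{n_{2i}}2^{-n_{2i-1}-n_{2i}}.$$
The set $X$ of $\theta$-vertices depends only on edges leaving candidates. So the probability that $|X|=j$ and $\psi$ holds is
$$w_j=\binom{n_c}j\alpha^j(1-\alpha)^{n_c-j}\,(1-2^{-j-1})^{n_t}.$$
Given $X$, the event $\psi$ involves only edges leaving tests and edges from $s_1$ to tests. Hence, given $\psi$ and $|X|=j$, the counts at $s_1$ have distributions
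$$\#\theta\sim\mathrm{Bin}(j,1/2),\qquad\#(probe\wedge\neg\Diamond\theta)\sim\mathrm{Bin}(n_p,2^{-j-1}).\tag{5}$$

**The size of $X$.** Fix $\gamma\in\{32,40\}$. For each large $k$, take the first $n\ge3$ in the progression with $n/\ln n\ge\gamma2^k$. Then $n2^{-k}=(\gamma+o(1))\ln n$ and $k=(1+o(1))\log_2n$.

Call a labelling *balanced* if each of the $64$ valuations occurs $n/64\pm n^{2/3}$ times. This fails with probability $e^{-\Omega(n^{1/3})}$. Balanced labellings have $\alpha=O(n^{-4})$. The ratio
$$\frac{w_{j+1}}{w_j}=\frac{n_c-j}{j+1}\cdot\frac{\alpha}{1-\alpha}\cdot\Big(\frac{1-2^{-j-2}}{1-2^{-j-1}}\Big)^{n_t}$$
decreases in $j$. For balanced labellings, it equals $\alpha\,n^{1+\gamma/8+o(1)}$ at $j=k-1$, and $\alpha\,n^{1+\gamma/16+o(1)}$ at $j=k$. If $\alpha\ge n^{-9/2}$, the first value tends to infinity and the second to zero. Uniformly over these labellings, we get
$$\sum_jw_j=(1+o(1))\,w_k,\qquad w_k=(n\alpha)^k\,n^{o(k)}.\tag{6}$$

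With probability bounded away from zero, the labelling is balanced, $s_1$ has role $root$, and every $n_i$ is $n/16+O(\sqrt n)$. In that case $\alpha=\Theta(n^{-4})$. By (6),
$$\mu_n(\psi)\ge n^{-(3+o(1))k}.$$
Unbalanced labellings therefore contribute $o(\mu_n(\psi))$.

Balanced labellings with $\alpha<n^{-9/2}$ also contribute $o(\mu_n(\psi))$. Indeed, $\sum_jw_j$ is the expectation of an increasing function of a $\mathrm{Bin}(n_c,\alpha)$ variable, so it increases with $\alpha$. The calculation in (6), at $\alpha=n^{-9/2}$, bounds it by $n^{-(7/2+o(1))k}$.

Thus, given $\psi$, with probability tending to $1$ the labelling is balanced and $|X|=k$.

**Conclusion.** By (5) and Chebyshev's inequality, given $\psi$, the ratio $\#(probe\wedge\neg\Diamond\theta)/\#\theta$ tends in probability to
$$\lim\frac{(n/4)\,2^{-k-1}}{k/2}=\frac{\gamma\ln2}{4}.$$
Since $8\ln2<6<10\ln2$, the proportion $\mu_n(\varphi\mid\psi)$ tends to $0$ for $\gamma=32$ and to $1$ for $\gamma=40$. ∎

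## 7 Open problems

- Is convergence of $\mu_n^{\mathcal T}(\varphi)$ decidable? Theorem 13 reduces it to the equality of $M(\varphi)$ real numbers. Our proof gives no algorithm for these numbers, or for $A$ and $Q$, because it distinguishes cases according to whether a series vanishes.
- Which triples $(A,Q,\kappa)$ occur in Theorem 6?
- Can the limits of plain proportions have a doubly exponential period? Proposition 16 obtains such a period only for counts and for conditional proportions.

## Appendix: Proof of Lemma 7

### A.1 Smooth weights

A *Schwartz function* is a smooth function that, together with all its derivatives, decays faster than every power.

**Definition 19.** A *frame* on $\mathbb Z^k$ gives each coordinate a centre $z_i\in\mathsf S_\kappa$ and a scale $\sigma_i\in\mathsf S_\kappa$. Each coordinate must be either *discrete*, meaning $(z_i,\sigma_i)=(0,1)$, or *spread*, meaning $\sigma_i\to\infty$. Put $y_i=(x_i-z_i)/\sigma_i$.

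A sequence of functions $\omega_n:\mathbb Z^k\to\mathbb R$ is a *$\kappa$-smooth weight* for this frame if, for every $R$, it is within $O(n^{-R})$ in $\ell^1(\mathbb Z^k)$ of a finite sum $\sum_jc_j(n)f_j(y)$. Here $c_j\in\mathsf S_\kappa$, and the $f_j$ are Schwartz functions independent of $n$.

We have
$$\sum_{x\in\mathbb Z^k}(1+\|y\|)^{-2k}=O(\sigma_1\cdots\sigma_k)=n^{O(1)}.\tag{7}$$
So smooth weights have polynomially bounded $\ell^1$ norms, and products of smooth weights in separate variables are smooth. Translating spread coordinates by integer sequences in $\mathsf S_\kappa$ also preserves smoothness, since it only changes their centres.

**Fact 20.**

1. *If $m\in\mathsf S_\kappa$ is a non-negative scalar sequence, then $\mathrm{Po}(m,\cdot)$ is $2\kappa$-smooth on $\mathbb Z$. Its coordinate is spread if $m\to\infty$.*
2. *If $\eta,1-\eta\in\mathsf S^+$, then $t\mapsto\eta^t$ extends from $\mathbb N$ to a uniformly bounded weight on $\mathbb Z$ that is $\kappa'$-smooth for some $\kappa'$. Its coordinate is spread if $\eta\to1$.*

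*Proof.* Suppose first that $m$ has a finite limit, or that $\eta$ has a limit below $1$. Use a discrete coordinate, and apply Taylor's formula in $m$ or $\eta$ at the limit. Near that limit, each derivative with respect to the parameter decays at least exponentially in $x$ or $t$, uniformly. Any such function on $\mathbb Z$ is the restriction of a Schwartz function. The remainder of order $J$ has $\ell^1$ norm $O(n^{-\varepsilon J})$ for a fixed $\varepsilon>0$, as required.

If $\eta\to1$, take centre $0$ and scale $\sigma=-1/\ln\eta\in\mathsf S^+$. Use the weight $f(t/\sigma)$, where $f$ is a Schwartz function equal to $e^{-y}$ for $y\ge0$.

If $m\to\infty$, take centre $m$ and scale $\sigma=\sqrt m\in\mathsf S_{2\kappa}$. Uniformly for $|y|\le\sigma^{1/4}$, Stirling's series gives
$$\ln\mathrm{Po}(m,m+\sigma y)=-\ln(\sigma\sqrt{2\pi})-\frac{y^2}2+\sum_{1\le j<J}\frac{P_j(y)}{\sigma^{j}}+O\Big(\frac{(1+|y|)^{J+2}}{\sigma^{J}}\Big),$$
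with polynomials $P_j$ of degree at most $j+2$. Exponentiating, we obtain polynomials $R_j$ such that
$$\mathrm{Po}(m,m+\sigma y)=\frac{e^{-y^2/2}}{\sigma}\Big(\sum_{0\le j<J}\frac{R_j(y)}{\sigma^{j}}+O\Big(\frac{(1+|y|)^{3J}}{\sigma^{J}}\Big)\Big).$$
On $|y|>\sigma^{1/4}$, the Poisson weight has negligible mass by the Chernoff bound, and the Gaussian terms also have negligible mass. Since $J$ is arbitrary, the weight is smooth. ∎

### A.2 Summing over a Presburger set

**Fact 21.** *Let $\omega_n$ be $\kappa$-smooth, and let $D\subseteq\mathbb Z^k$ be a fixed set definable in Presburger arithmetic. Then $\sum_{x\in D}\omega_n(x)\in\mathsf S_\kappa$.*

*Proof.* We use induction on $k$. It suffices to treat $\omega_n(x)=f(y)$ for one Schwartz function $f$. If no coordinate is spread, the sum is constant. This covers $k=0$.

Otherwise, reorder the coordinates so that $\sigma_k\to\infty$ and every $\sigma_i/\sigma_k$ is bounded. We sum out this coordinate of largest scale. Write $x=(x',x_k)$, and similarly for $y$ and $z$.

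**Reduction to rays.** We use Presburger cell decomposition [7], refined by residue classes of $x'$. It writes $D$ as a finite disjoint union of cells of the following kind. The projection $D'$ of a cell is Presburger definable. The fibres over $x'\in D'$ are arithmetic progressions with a fixed step and a fixed residue. Each of the two endpoints is either absent throughout the cell, or given by a rational affine function of $x'$.

A finite progression is a difference of two rays, and a two-sided progression is a disjoint union of two rays. After reflecting the last coordinate if necessary, it therefore suffices to treat
$$D=\{(x',L(x')+hj):x'\in D',\ j\in\mathbb N\},$$
where $L$ is affine and $h$ is a positive integer.

**Summing along a ray.** Put $\delta=h/\sigma_k$ and
$$v=\frac{L(x')-z_k}{\sigma_k}=\beta+b\cdot y'.$$
Here $\beta$ and the $b_i$ belong to $\mathsf S_\kappa$. Each $b_i$ is a constant times $\sigma_i/\sigma_k$, so it is bounded.

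Let $F(y',v)=\int_v^\infty f(y',s)\,ds$. With Bernoulli numbers $B_i$, where $B_1=-1/2$, the Euler–Maclaurin formula gives
$$\sum_{j\ge0}f(y',v+j\delta)=\frac{F(y',v)}\delta-\sum_{i=1}^J\frac{B_i}{i!}\,\delta^{i-1}\,\partial_k^{i-1}f(y',v)+O\Big(\delta^{J-1}\int_{\mathbb R}|\partial_k^Jf(y',s)|\,ds\Big).$$
By (7), for any given $R$, the error summed over $x'$ is $O(n^{-R})$ once $J$ is large.

All powers of $\delta$ lie in $\mathsf S_\kappa$. By the induction hypothesis, it remains to prove that
$$x'\mapsto H(y',\beta+b\cdot y')$$
is $\kappa$-smooth, where $H$ is $F$ or some $\partial_k^if$. Every such $H$, with all its derivatives, decays faster than any power of $\|y'\|$, uniformly in its last argument. There are two cases.

1. *$\beta$ is bounded.* Then $\beta$ and $b$ tend to limits $\beta_0$ and $b_0$, with error $O(n^{-1/\kappa})$. Apply Taylor's formula of order $J$ in the last argument, at $\beta_0+b_0\cdot y'$. We get a finite sum of Schwartz functions of $y'$, whose coefficients are monomials in $\beta-\beta_0$ and the coordinates of $b-b_0$. The remainder is $O(n^{-J/\kappa}(1+\|y'\|)^{-2k})$, which suffices by (7).

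2. *$\beta\to\pm\infty$.* Then $|\beta|$ grows at least like a positive power of $n$. The limit $H(y',\pm\infty)$ is either $0$ or $\int_{\mathbb R}f(y',s)\,ds$, so it is a Schwartz function. For $\|y'\|\le|\beta|^{1/2}$ and large $n$, the number $v$ has the sign of $\beta$, and $|v|\ge|\beta|/2$. There, for every $R$,
$$H(y',v)-H(y',\pm\infty)=O\big(|\beta|^{-R}(1+\|y'\|)^{-2k}\big).$$
For $\|y'\|>|\beta|^{1/2}$, both terms satisfy this bound separately. By (7), the weight differs from $H(y',\pm\infty)$ by a negligible amount in $\ell^1$. ∎

### A.3 End of the proof

We prove item 2 of Lemma 7 first. By Fact 20, the summand $\mathrm{Po}(m,x)\,\eta^t$ extends to a weight $\omega_n(x,t)$ on $\mathbb Z^{k+r}$ that is $\kappa'$-smooth for some $\kappa'$. This weight is $O(\mathrm{Po}(m,x))$.

We may drop the constraint $t_1\ge0$. To see this, let $G^-$ be a left inverse of $G$. If $x=a+Gt$, then $t=G^-(x-a)$, whereas $G^-(m-a)=n\zeta+o(n)$. Since $\zeta_1>0$, having $t_1<0$ forces $\|x-m\|=\Omega(n)$. Such vectors $x$ have negligible total Poisson mass, and $x$ determines $t$.

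Let $e_1$ be the first unit vector. The pairs $(x,t)$ now range over $N\cdot(G_1,e_1)+D$, where
$$D=\{(a+Gt,\,t):t\in\mathbb Z^r,\ t_1+\dots+t_r=0,\ t_2,\dots,t_r\ge0\}$$
is a Presburger set that does not depend on $n$.

The translation by $N\cdot(G_1,e_1)$ moves only $t_1$ and the coordinates $x_i$ with $G_{i1}>0$. All of these are spread, because $\eta_1\to1$ and $\lim m_i/n\ge G_{i1}\zeta_1>0$. The translated weight is therefore smooth, and Fact 21 proves item 2.

For item 1, apply the same argument to the $2\kappa$-smooth weight $\mathrm{Po}(m,x)$ on $\mathbb Z^k$, with $D$ replaced by its projection to the $x$-coordinates. ∎
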